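# Lower bounds for approximating the minimum linear arrangement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a polynomial-time $o(\sqrt{\log n/\log\log n})$-approximation for minimum linear arrangement would give an $o(\sqrt{\log n})$-pseudo-approximation for balanced separators in time $n^{O(\log\log n)}$, beating the ratio of Arora, Rao, and Vazirani. The same holds for cutwidth, pathwidth, treewidth, treedepth and Min UnCut. We also transfer integrality gaps from uniform sparsest cut to linear arrangement. With the gap instances of a recent preprint of OpenAI, this shows that the analyses of both semidefinite relaxations behind the best algorithms for linear arrangement, and of the standard one for Min UnCut, are tight up to powers of $\log\log n$.

## 1 Introduction

Let $G=(V,E)$ be an $n$-vertex graph with nonnegative edge weights $w$. The *minimum linear arrangement* (MLA) problem asks for a bijection $\pi:V\to\{1,\dots,n\}$ minimizing $\sum_{uv\in E}w(u,v)\,|\pi(u)-\pi(v)|$.

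Rao and Richa [18] approximated MLA within $O(\log n)$. Using the work of Arora, Rao, and Vazirani [2] on balanced separators, Feige and Lee [10] and Charikar, Hajiaghayi, Karloff, and Rao [6] obtained $O(\sqrt{\log n}\log\log n)$. Janfaza and Qaempanah [11] recently reached $O(\sqrt{\log n})$ by a reduction to Min UnCut, for which this ratio is due to Agarwal, Charikar, Makarychev, and Makarychev [1]. These algorithms find a whole hierarchy of cuts. It is conceivable that MLA is easier than finding one balanced cut, since a cheap arrangement is a much stronger promise than a cheap cut.

The known lower bounds leave room for this. Raghavendra, Steurer, and Tulsiani [17] excluded constant ratios under the Small-Set Expansion Hypothesis. Bonnet [4], building on [16], excluded them under $\mathrm P\ne\mathrm{NP}$. Devanur, Khot, Saket, and Vishnoi [7] proved an $\Omega(\log\log n)$ integrality gap for the relaxation of [6, 10]. All the gaps we know of for this relaxation, and for that of [1], are $(\log n)^{o(1)}$; see also [12, 13].

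We prove two results indicating that $\sqrt{\log n}$ is the right answer.

* An $\alpha(n)$-approximation for MLA, with $\alpha(n)=O(\log n)$, gives an $O(\alpha(n^{O(\log\log n)}))$-pseudo-approximation for balanced separators in arbitrary graphs, in time $n^{O(\log\log n)}$. The same holds for four width parameters (Theorem 2.1).
* For infinitely many $n$, the relaxation of [6, 10] has gap $\Omega(\sqrt{\log n}/(\log\log n)^3)$. Those of [11] and [1] have gap $\Omega(\sqrt{\log n}/(\log\log n)^4)$ (Corollary 3.4).

The first reduction is not polynomial, and it concerns balanced cuts, not arbitrary sparse cuts. The second result uses the sparsest cut gap of the preprint [15] as a black box. Our contribution there is the transfer (Theorem 3.3), which applies to any uniform sparsest cut gap.

Both proofs use Cartesian products, which are known to preserve expansion [5]. The idea of cutting a Cartesian power one coordinate at a time is taken from Bonnet [4]. His number of factors grows with the total edge weight, which is bounded in his instances but can be polynomial in general. We add heavy two-point factors, after which $O(\log\log n)$ copies of any graph suffice. For Min UnCut, the main ingredient is an antisymmetric embedding of pairs of points that satisfies the triangle inequalities exactly (Theorem 3.2).

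## 2 The reduction

We write $w(S)$ for the weight of the edges split by a set $S$, and consider two problems.

1. *Balanced separator.* Here opt is the least $w(S)$ with $n/3\le |S|\le 2n/3$. A $\beta$-pseudo-approximation returns $S$ with $n/4\le|S|\le 3n/4$ and $w(S)\le\beta\cdot\mathrm{opt}$.
2. *Balanced vertex separator.* We are given a graph and a set $T$ of at least two terminals. Here opt is the least $|Z|$ such that each component of $G-Z$ has at most $2|T|/3$ terminals. A $\beta$-pseudo-approximation deletes at most $\beta\cdot\mathrm{opt}$ vertices and leaves at most $3|T|/4$ terminals in each component.

Running times omit a factor polynomial in the bit length of the weights. Approximation algorithms are required to return an ordering or a decomposition.

**Theorem 2.1.** *Let $\alpha$ be nondecreasing, with $1\le\alpha(N)=O(\log N)$. Suppose that MLA, cutwidth, pathwidth, treewidth or treedepth has a polynomial-time $\alpha(N)$-approximation on $N$-vertex graphs. Then balanced separator has an $O(\alpha(n^{O(\log\log n)}))$-pseudo-approximation running in time $n^{O(\log\log n)}$. In the case of pathwidth, treewidth or treedepth, so does balanced vertex separator.*

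A $\beta$-pseudo-approximation for balanced vertex separator gives an $O(\beta)$-approximation for treewidth [3, 9]. Thus in time $n^{O(\log\log n)}$, these two problems have the same optimal exponent of $\log n$.

We treat all cases together by allowing $G=(V,E,w)$ to be a hypergraph, with a probability measure $\mu$ on $V$. Given integers $c,m\ge1$ and a number $h\ge1$, define a product $P$ as follows. Its first $c$ factors are copies of $(G,\mu)$. Each of its last $m$ factors is $\{0,1\}$, with the uniform measure and one edge of weight $h$. The vertex set of $P$ is $V^c\times\{0,1\}^m$, with the product measure $\nu$.

A *line* $\ell$ is obtained by fixing all coordinates but one, and $\nu_\ell$ is the product of the measures of the fixed coordinates. On each line we place a copy of the corresponding factor, with its weights multiplied by $\nu_\ell$. We denote the resulting weights by $w_P$.

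For a set $A$ of vertices of $P$, let $A_\ell$ be its trace on $\ell$, viewed as a subset of the factor, and let $p_\ell$ be the measure of $A_\ell$ in that factor. Then

$$w_P(A)=\sum_\ell \nu_\ell\, w(A_\ell)\qquad\text{and}\qquad \nu(A)(1-\nu(A))\le\sum_\ell \nu_\ell\, p_\ell(1-p_\ell).\tag{1}$$

The second statement is the Efron–Stein inequality [8] for the indicator of $A$.

**Proposition 2.2.** *Given $A$ with $\frac13\le\nu(A)\le\frac23$ and $w_P(A)\le\beta\le h/9$, one can find, in time polynomial in the size of $P$, a set $S\subseteq V$ with $0<\mu(S)\le\frac12$ and $w(S)\le6\beta\mu(S)$.*

*Proof.* A two-point line split by $A$ has $w(A_\ell)=h$ and $p_\ell(1-p_\ell)=\frac14$. These lines therefore contribute at most $\beta/4h\le\frac1{36}$ to the last sum in (1). The copies of $G$ contribute at least $\frac29-\frac1{36}\ge\frac16$. Hence one of them has $0<p_\ell<1$ and $w(A_\ell)\le6\beta p_\ell(1-p_\ell)$. Take $S$ to be $A_\ell$ or its complement. $\square$

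Now suppose that $S^*\subseteq V$ satisfies

$$w(S^*)\le1\qquad\text{and}\qquad \tfrac1{12}\le\mu(S^*)\le\tfrac{11}{12}.\tag{2}$$

Label each vertex $x$ of $P$ with $c+m$ bits. The $i$th bit records whether $x_i\in S^*$ for $i\le c$, and equals $x_i$ for $i>c$. A *cell* of depth $j$ consists of the vertices with given first $j$ bits. Assign each edge of $P$ to the deepest cell that contains it.

**Proposition 2.3.** *Let $W$ be the total edge weight of $G$. If $(11/12)^c\le1/h$ and $2^m\ge cW$, then for each vertex $x$, the edges assigned to cells containing $x$ have total weight at most $15$.*

*Proof.* Let $Q$ be a cell of depth $j<c+m$. The edges assigned to $Q$ are split by bit $j+1$, so they lie on the lines of direction $j+1$ inside $Q$. The numbers $\nu_\ell$ of these lines sum to $\nu(Q)$.

For $j<c$, the weight assigned to $Q$ is thus at most $\nu(Q)\le(11/12)^j$. For $j\ge c$, it is $h\nu(Q)\le2^{c-j}$. These bounds sum to at most $12+2$.

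An edge inside a cell of depth $c+m$ lies in a copy of $G$ whose last $m$ coordinates are prescribed. Such edges have total weight at most $cW2^{-m}\le1$. $\square$

*Proof of Theorem 2.1.* Let $G$ be a hypergraph with at most $n$ vertices and $n$ edges, where $n$ is large, and let $\mu$ be uniform on a set of terminals. For MLA and cutwidth, $G$ is a graph and all its vertices are terminals.

Assume first that some unknown set $S^*$ satisfies (2). Put

$$h=\lceil\log^2n\rceil,\qquad c=\lceil12\ln h\rceil,\qquad m=\lceil\log_2(cnh)\rceil.$$

Lower every weight exceeding $h$ to $h$, and form $P$. Proposition 2.3 applies.

Let $L$ be the number of edges of $P$. Let $P'$ be the unweighted hypergraph with $\lceil Lw_P(e)\rceil$ copies of each edge $e$. Then at most $16L$ edges of $P'$ are assigned to the cells containing any one vertex.

All instances below have size $n^{O(\log\log n)}$. Write $\alpha$ for the approximation ratio at this size, so that $\alpha=o(h)$. We claim that in each case one can find $A$ with $\frac13\le\nu(A)\le\frac23$ and $w_P(A)\le60\alpha$.

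1. *MLA.* Sort the $N$ vertices of $P$ lexicographically by label, so that cells are intervals. An edge split by a prefix is assigned to a cell containing the last vertex of the prefix. Thus every prefix cut has weight at most $15$, and the optimum is at most $15N$.

   The algorithm returns an arrangement whose prefix cuts sum to at most $15\alpha N$. At least $N/4$ of its prefixes have size between $N/3$ and $2N/3$. Let $A$ be the cheapest of these.

2. *Cutwidth.* The same order shows that $P'$ has cutwidth at most $16L$. Subdivide each edge once to obtain a simple graph. The bound persists, since each new vertex can be placed between its two neighbors. In the returned order, take a prefix containing half of the original vertices, and let $A$ be that half. Then $w_P(A)\le16\alpha$.

3. *Pathwidth, treewidth and treedepth.* Let $I$ be the graph whose vertices are the edges of $P'$, two being adjacent when they intersect. Intersecting edges are assigned to nested cells. Replacing each node of the tree of cells by a path on its assigned edges therefore gives an elimination forest for $I$. So all three parameters of $I$ are at most $16L$, and the algorithm yields a tree decomposition with bags of size at most $17\alpha L$.

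   The edges through a vertex $x$ of $P$ form a clique of $I$. Place $x$ at a bag containing this clique. Choose a bag $Z$ such that each branch of the tree at $Z$ receives measure at most $\frac12$.

   Form one group from each branch, and a singleton group from each vertex placed at $Z$. Every group has measure at most $\frac12$, so some union $A$ of groups has measure in $[\frac13,\frac23]$. An edge of $P'$ outside $Z$ has all its vertices in one branch. Hence $w_P(A)\le|Z|/L\le17\alpha$.

Proposition 2.2 now gives a set $S$ with

$$0<\mu(S)\le\tfrac12\qquad\text{and}\qquad w(S)\le360\,\alpha\,\mu(S).\tag{3}$$

Since $w(S)<h$, no edge whose weight was lowered is split by $S$. So (3) holds for the original weights.

Next suppose that $G$ has a cut of weight at most $1$ with at least a third of the terminals on each side. Repeatedly find a set as in (3), delete it, and restrict the edges to the remaining vertices. Stop when at least a quarter of the terminals have been deleted. Until then, the restriction of the given cut satisfies (2).

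The union of the deleted sets contains between $\frac14$ and $\frac58$ of the terminals. Any edge that it splits is split in one of the steps. The measures appearing in (3) sum to at most $\frac43\cdot\frac58<1$, so the union has cut weight at most $360\alpha$.

To remove the normalization, divide the weights by each power of two between $w_{\min}/h$ and twice the total weight, where $w_{\min}$ is the least positive weight. Discard failed runs and keep the best cut. Its weight is at most $720\alpha\cdot\mathrm{opt}$. This holds also when $\mathrm{opt}=0$, since the smallest scale then gives weight less than $w_{\min}$. This proves the theorem for balanced separator.

For balanced vertex separator, take the hypergraph whose vertices are the edges and the terminals of the given graph. For each graph vertex $v$, include a unit-weight hyperedge consisting of the edges at $v$, together with $v$ if $v\in T$.

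An optimal separator $Z$ divides the vertices of this hypergraph into groups of measure at most $\frac23$, splitting only the hyperedges of $Z$. Each terminal in $Z$ forms its own group. Some union of groups has measure in $[\frac13,\frac23]$. Conversely, deleting the graph vertices whose hyperedges are split by a cut leaves each component on one side of the cut. The result follows. $\square$

## 3 The integrality gaps

A semimetric is of *negative type* if it has the form $d(u,v)=\|x_u-x_v\|^2$. We consider two relaxations of MLA.

1. The *spreading relaxation* [6, 10] minimizes $\sum_{uv\in E}w(u,v)D(u,v)$ over metrics $D$ of negative type. It requires $D(u,v)\ge1$ for $u\ne v$, and $\sum_{v\in S}D(u,v)\ge|S|^2/5$ whenever $u\in S$ and $|S|\ge2$.

2. The *comparison relaxation* has unit vectors $y_{uv}=-y_{vu}$ for all $u\neq v$, whose squared distances must satisfy the triangle inequality. It minimizes
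$$\sum_{uv\in E}w(u,v)\Big(1+\frac14\sum_{z\ne u,v}\|y_{uz}-y_{vz}\|^2\Big).\tag{4}$$
An arrangement corresponds to the solution $y_{uv}=\mathrm{sign}(\pi(v)-\pi(u))$.

The second relaxation is what results from solving the Min UnCut instance of [11] by the algorithm of [1]. Min UnCut asks for a cut minimizing the weight of the uncut edges. The relaxation in [1] minimizes $\frac14\sum_{ab}w(a,b)\|y_a+y_b\|^2$ over unit vectors, with triangle inequalities on $\{\pm y_a\}$.

Given $G$, let $U(G)$ be the following graph on the ordered pairs of distinct vertices. Join $(u,z)$ to $(z,v)$ with weight $w(u,v)$, once for each $uv\in E$ and $z\ne u,v$. Join $(u,v)$ to $(v,u)$ by a *heavy* edge, whose weight is $n^2$ times the total weight of $G$. A cut that splits all heavy edges is a tournament $y_{uv}=-y_{vu}\in\{\pm1\}$. For tournaments and for vector solutions alike, the Min UnCut objective is (4) without its constant term.

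By [11, Theorem 1], a tournament can be converted in polynomial time to an arrangement of cost at most (4). So an $\alpha(N)$-approximation for Min UnCut, with $\alpha(N)=O(\log N)$, gives an $\alpha(N^2)$-approximation for MLA. The first conclusion of Theorem 2.1 therefore holds for Min UnCut as well.

From now on $\mu$ is uniform. A *$\gamma$-gap instance* is a weighted graph $G$ with a semimetric $d$ of negative type on $V$ such that

$$\mathbb E_{u,v\sim\mu}\,d(u,v)=1,\qquad\sum_{uv\in E}w(u,v)d(u,v)\le1,\qquad w(S)\ge2\gamma\,\mu(S)(1-\mu(S))\ \text{ for all }S\subseteq V.$$

Up to scaling, this says that the Goemans–Linial relaxation of uniform sparsest cut has gap at least $\gamma$ on $G$.

**Theorem 3.1** ([15]). *For infinitely many $n$, there is an $n$-vertex $\gamma$-gap instance with $\gamma=\Omega(\sqrt{\log n}/(\log\log n)^3)$.*

We also need an embedding theorem, which is proved in the next section.

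**Theorem 3.2.** *Let $(V,d)$ be a finite semimetric of negative type, and let $M\ge8$. There are unit vectors $\Psi_{uv}=-\Psi_{vu}$, indexed by the ordered pairs with $d(u,v)\ge\frac18$, whose squared distances satisfy the triangle inequality and*

$$\|\Psi_{uv}-\Psi_{u'v'}\|^2\le O(\log\log M)\,\big(d(u,u')+d(v,v')\big)+O(1/M).$$

**Theorem 3.3.** *Suppose that there is an $n$-vertex $\gamma$-gap instance, where $n$ is sufficiently large and $1\le\gamma\le n$. Then there is a weighted graph $P$ on $N=\Theta(n^4)$ vertices with the following properties.*

*(i) Every arrangement of $P$ costs at least $\gamma N/4$, and every cut of $U(P)$ leaves weight $\Omega(\gamma N)$ uncut.*

*(ii) The spreading relaxation of $P$ has value at most $16N$.*

*(iii) The comparison relaxation of $P$ has value $O(N\log\log N)$.*

*Proof.* Lowering all weights above $\gamma$ to $\gamma$ preserves the hypotheses, so we may assume that the total weight is at most $n^3$.

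We first show that every ball $B=\{v:d(u,v)\le\frac14\}$ satisfies

$$|B|\le2n/\gamma.\tag{5}$$

This is the standard sweep argument of [14, 2]. Let $f(v)=d(v,B)$. Since $d(v,v')\le f(v)+f(v')+\frac12$, we have $\mathbb Ef\ge\frac14$. Therefore

$$1\ge\sum_{vv'\in E}w(v,v')|f(v)-f(v')|=\int_0^\infty w(\{f>t\})\,dt\ge2\gamma\,\mu(B)\,\mathbb Ef\ge\frac{\gamma\,\mu(B)}2,$$

which is (5).

Let $M=2^m$ be the least power of two with $M\ge n^3$. Let $P$ be the product of Section 2 with $c=1$ and $h=\gamma$, so that $N=nM$. Reading the last $m$ coordinates in binary, we write the vertices as $(u,i)$ with $0\le i<M$.

A *horizontal* edge joins $(u,i)$ to $(u',i)$ and has weight $w(u,u')/M$. A *vertical* edge joins $(u,i)$ to $(u,i')$, where $i$ and $i'$ differ in one bit. The vertical edges of each of the $m$ directions have total weight $\gamma$. Hence the total weight of $P$ is at most $2M$, and

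$$\sum_{\text{horizontal}}w_P\cdot d(u,u')\le1,\qquad\sum_{\text{vertical}}w_P\cdot|i-i'|\le\gamma M.\tag{6}$$

(i) Every line satisfies $w(A_\ell)\ge2\gamma p_\ell(1-p_\ell)$. By (1), $w_P(A)\ge2\gamma\nu(A)(1-\nu(A))$ for all $A$. Summing over the prefixes of an arrangement gives cost at least $\gamma(N^2-1)/3N\ge\gamma N/4$.

A cut of $U(P)$ that leaves a heavy edge uncut costs more than $\gamma N$. So consider a tournament $y$, and put $A_z=\{x:y_{xz}=1\}$. At most $2k+1$ vertices of a tournament have indegree at most $k$, and the same holds for outdegree. Thus at least $N/2-2$ vertices $z$ have $\frac18\le\nu(A_z)\le\frac78$. The uncut weight is at least $\sum_zw_P(A_z)-4M=\Omega(\gamma N)$, where the subtracted term accounts for the edges at $z$.

(ii) For distinct $x=(u,i)$ and $z=(v,j)$, put

$$D(x,z)=4N\,d(u,v)+\frac{4n}{\gamma}\big(|i-j|+1\big).$$

This is a sum of semimetrics of negative type, and $D(x,z)\ge1$.

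Fix $x$ and $r<N$. If $z\ne x$ and $D(x,z)\le r$, then $d(u,v)\le\frac14$, and there are at most $r\gamma/2n$ possibilities for $j$. By (5), there are at most $r$ such vertices $z$. So the $k$th nearest vertex to $x$, other than $x$, is at distance at least $k$. It follows that $\sum_{z\in S}D(x,z)\ge\binom{|S|}2\ge|S|^2/5$ whenever $x\in S$ and $|S|\ge2$.

By (6), the objective is at most $4N+\frac{4n}\gamma(\gamma M+2M)\le16N$.

(iii) Order the vertices $(u,i)$ by $i$, breaking ties by a fixed order of $V$. Take the vectors of Theorem 3.2 and a unit vector $e_0$ orthogonal to all of them. Choose $r$ uniformly from $[\frac18,\frac14]$. For distinct $x=(u,i)$ and $z=(v,j)$, set

$$y_{xz}=\begin{cases}\Psi_{uv}&\text{if }d(u,v)\ge r,\\ e_0&\text{if }d(u,v)<r\text{ and }x\text{ precedes }z,\\ -e_0&\text{if }d(u,v)<r\text{ and }z\text{ precedes }x.\end{cases}$$

The vectors $\pm e_0$ are at squared distance $2$ from every $\Psi_{uv}$, and no squared distance exceeds $4$. So this solution is feasible for every $r$.

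Consider a vertical edge from $x=(u,i)$ to $x'=(u,i')$. We have $y_{xz}=y_{x'z}$ unless $d(u,v)\le\frac14$ and $j$ lies between $i$ and $i'$, inclusive. By (5), there are at most $4n|i-i'|/\gamma$ such $z$. By (6), vertical edges contribute $O(N)$ to the vector terms of (4).

Now consider a horizontal edge from $x=(u,i)$ to $x'=(u',i)$. There are three cases for $z$.

* If $d(u,v)$ and $d(u',v)$ are both at least $r$, Theorem 3.2 applies.
* The probability that exactly one of them is at least $r$ is at most $8d(u,u')$.
* If both are below $r$, then $y_{xz}=y_{x'z}$ unless $j=i$, which holds for only $n=N/M$ vertices $z$.

Therefore

$$\mathbb E\sum_z\|y_{xz}-y_{x'z}\|^2\le O(N\log\log M)\,d(u,u')+O(N/M).$$

By (6) and the bound $2M$ on the total weight, horizontal edges contribute $O(N\log\log M)$ in expectation. The constant term of (4) is at most $2M$. So some $r$ gives value $O(N\log\log N)$. $\square$

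Applying this to the instances of Theorem 3.1, and noting that $U(P)$ has fewer than $N^2$ vertices, we obtain the following.

**Corollary 3.4.** *For infinitely many $n$, the spreading relaxation has integrality gap $\Omega(\sqrt{\log n}/(\log\log n)^3)$ on weighted $n$-vertex graphs. Each of the comparison relaxation and the Min UnCut relaxation has gap $\Omega(\sqrt{\log n}/(\log\log n)^4)$ on weighted $n$-vertex graphs, for infinitely many $n$.*

The corresponding upper bounds are $O(\sqrt{\log n}\log\log n)$ for the first relaxation [6, 10] and $O(\sqrt{\log n})$ for the other two [11, 1].

## 4 Proof of Theorem 3.2

We first construct antisymmetric vectors that satisfy the triangle inequalities up to a small relative error, and then remove the error. Tensor powers were used to enforce triangle inequalities in [13, 7]. We use a mixture of odd tensor powers that acts on short distances like a power slightly smaller than $1$.

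Put $\varepsilon=1/\ln M$, $\zeta=\varepsilon/63$ and $t=4\ln(1/\zeta)=O(\log\log M)$. Let $\mathcal F$ be the set of pairs $p=(u,v)$ with $d(u,v)\ge\frac18$, and write $\bar p=(v,u)$. For $q=(u',v')$, let $\Delta(p,q)=d(u,u')+d(v,v')$.

**Proposition 4.1.** *There are unit vectors $\psi_p=-\psi_{\bar p}$, for $p\in\mathcal F$, whose inner products $g(p,q)$ satisfy $1-g(p,q)\le3t\Delta(p,q)$. Moreover, if $g(p,q)\ge\frac13$, then for all $r\in\mathcal F$,*

$$|g(p,r)-g(q,r)|\le(1+\varepsilon/7)\,(1-g(p,q)).\tag{7}$$

*Proof.* The Gaussian kernel is positive semidefinite, so there are unit vectors $x_u$ with $\langle x_u,x_v\rangle=e^{-td(u,v)}$. Let $\psi_{(u,v)}$ be $x_u\otimes x_v-x_v\otimes x_u$, normalized to unit length. With $K(p,q)=e^{-t\Delta(p,q)}$, we have

$$g(p,q)=\frac{H(p,q)}{\lambda_p\lambda_q},\qquad\text{where}\quad H(p,q)=K(p,q)-K(p,\bar q),\quad\lambda_p=\sqrt{1-K(p,\bar p)}.$$

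We use three facts: $K(p,r)\ge K(p,q)K(q,r)$, $K(\bar p,\bar q)=K(p,q)$, and $K(p,\bar p)\le\zeta$.

Fix $p,q$, and put $\kappa=K(p,q)$ and $s=1-\kappa\le t\Delta(p,q)$. If $\kappa<\frac14$, then $g(p,q)\le\kappa/(1-\zeta)<\frac13$ and $1-g(p,q)\le2\le3s$, and we are done. So assume that $\kappa\ge\frac14$.

The first fact gives

$$H(p,r)-H(q,r)\le s\big(K(p,r)+K(q,\bar r)\big).$$

It also gives $K(p,r)\,\kappa\,K(q,\bar r)\le K(r,\bar r)\le\zeta$. Since $a+b\le1+ab$ for $a,b\le1$, the sum in parentheses is at most $1+4\zeta$. By symmetry, $|H(p,r)-H(q,r)|\le(1+4\zeta)s$.

Next, each of $K(p,\bar p)$ and $K(q,\bar q)$ is at least $\kappa^2$ times the other. Hence $|\lambda_p^2-\lambda_q^2|\le2\zeta s$. As $\lambda_p\lambda_q(\lambda_p+\lambda_q)\ge1$, also $|1/\lambda_p-1/\lambda_q|\le2\zeta s$. Using $|H|\le1$, we conclude that

$$|g(p,r)-g(q,r)|\le\frac{1+6\zeta}{1-\zeta}\,s.\tag{8}$$

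Taking $r=p$ gives $1-g(p,q)\le3s$.

For a lower bound, assume by symmetry that $\lambda_p\le\lambda_q$. Since $K(p,\bar q)\ge\kappa K(p,\bar p)$,

$$1-g(p,q)\ge\lambda_p\lambda_q-H(p,q)\ge s-K(p,\bar p)+K(p,\bar q)\ge(1-\zeta)s.$$

Together with (8) this proves (7), because $(1+6\zeta)/(1-\zeta)^2\le1+9\zeta=1+\varepsilon/7$. $\square$

Now put $\theta=1-\varepsilon$, and define

$$F(x)=2^{-\theta}\big((1+x)^\theta-(1-x)^\theta\big),\qquad-1\le x\le1.$$

The function $F$ is odd, $F(1)=1$, and its Taylor coefficients are nonnegative. By the Schur product theorem, the numbers $F(g(p,q))$ are the inner products of unit vectors $\Psi_p$. Since $F(-1)=-1$, we have $\Psi_{\bar p}=-\Psi_p$.

We have $1-F(x)\le2(1-x)^\theta$. Also $\sigma^\theta\le e\,(\sigma+1/M)$ for all $\sigma\ge0$, as one sees by comparing $\sigma$ with $1/M$. Hence

$$\|\Psi_p-\Psi_q\|^2\le4\big(3t\Delta(p,q)\big)^\theta\le4e\big(3t\Delta(p,q)+1/M\big),$$

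which is the required distance bound.

It remains to check the triangle inequalities. As our vectors are closed under negation, these say that

$$1+F(g(p,q))+F(g(p,r))+F(g(q,r))\ge0\qquad\text{for all }p,q,r\in\mathcal F.\tag{9}$$

Assume that $a=|g(p,q)|$ is the largest of the three absolute values. Three cases are immediate.

* If $g(p,q)\ge0$, then $F(g(p,q))+F(g(p,r))\ge0$, and (9) follows.
* If $a\le\frac13$, then (9) follows from $|F(x)|\le|x|$, which holds by convexity on $[0,1]$.
* If $g(p,q)=-1$, the last two terms of (9) cancel.

So let $g(p,q)=-a$ with $\frac13<a<1$, and put $s=1-a$. Applying (7) to $p$ and $\bar q$ gives $|g(p,r)+g(q,r)|\le(1+\varepsilon/7)s$. On $[-a,a]$, the derivative of $F$ is at most

$$F'(a)=2^{-\theta}\theta\big(s^{-\varepsilon}+(2-s)^{-\varepsilon}\big).$$

Since $(2-s)^{-\varepsilon}\le1\le s^{-\varepsilon}$, we obtain

$$|F(g(p,r))+F(g(q,r))|\le2^{-\theta}s\Big(\theta s^{-\varepsilon}+\theta+\tfrac27\varepsilon s^{-\varepsilon}\Big)\le2^{-\theta}s\Big(s^{-\varepsilon}+\theta-\tfrac57\varepsilon\Big).$$

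On the other hand, concavity gives $2^\theta-(2-s)^\theta\ge\theta2^{-\varepsilon}s\ge(\theta-\varepsilon\ln2)s$. Therefore

$$1+F(g(p,q))=1-F(a)\ge2^{-\theta}s\big(s^{-\varepsilon}+\theta-\varepsilon\ln2\big).$$

As $\ln2<\frac57$, inequality (9) follows. This completes the proof of Theorem 3.2. $\square$
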